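\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

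\title{\bfseries Corrected Smoothing Alternating Proximal Gradient Algorithm with Optimal Complexity for Coupled Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the oracle complexity of finding an $\varepsilon$-approximate stationary point of $f(x)+g(Ay)+H(x,y)$, where $f$ is convex, $g$ is $\rho$-weakly convex, $A$ is surjective with condition number $\kappa$, and $\nabla H$ has block Lipschitz constants $L_{11},L_{12},L_{22}$. Long, Zeng, Li, Dao and Peng obtained the bound $\cO(\varepsilon^{-3})$ by variable smoothing. For an initial gap $\Delta$, we show that the complexity is, up to absolute constants,
\[
\big(L_{11}+\kappa\sqrt{L_{22}M}\big)\frac{\Delta}{\varepsilon^{2}},\qquad
M=\min\big\{L_{22}+\min\{L_{11},L_{12}\}+\rho\|A\|^2,\ \kappa^2L_{22}\big\}.
\]
The upper bound comes from a smoothing algorithm whose smoothing levels do not depend on $\varepsilon$. It does not require $g$ to be Lipschitz continuous, and with $\rho=+\infty$ it covers every lower semicontinuous $g$. The lower bound holds for all randomized algorithms, even when $g$ is Lipschitz continuous.
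\end{abstract}

\section{Introduction}

We study the two-block problem
\begin{equation}\label{eq:P}
\min_{(x,y)\in\R^n\times\R^m}\ \cL(x,y)=f(x)+g(Ay)+H(x,y),
\end{equation}
in which $f$ is convex, $g$ is lower semicontinuous and typically $\rho$-weakly convex, $A:\R^m\to\R^d$ is linear and surjective, and $H$ is smooth. The functions $f$ and $g$ are accessed through their proximal operators, and $H$ through its partial gradients. We write $L_{11},L_{12},L_{22}$ for the block Lipschitz constants of $\nabla H$, $\kappa$ for the condition number of $A$, and $\Delta$ for the initial objective gap.

For $A=I$, the standard method is the proximal alternating linearized minimization of Bolte et al.\ \cite{BST}. For other $A$, the proximal operator of $g\circ A$ is usually unavailable. B\"ohm and Wright \cite{BW} replaced $g$ by Moreau envelopes with vanishing parameters, and Long et al.\ \cite{LZ} carried this approach over to \eqref{eq:P}. Their main result \cite[Theorem~4.1]{LZ} assumes that $g$ is weakly convex and Lipschitz continuous. It gives an $\varepsilon$-approximate stationary point after $\cO(\varepsilon^{-3})$ iterations and a correction that involves $(AA^*)^{-1}$. Smoothing was combined with acceleration by Deng and Gao \cite{DG}. For the related nonconvex--concave minimax problems, where no rank condition is imposed, Pan et al.\ \cite{PZL} showed that the optimal deterministic exponent is $3$ or $5/2$, depending on the stationarity measure.

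Under surjectivity, methods that use multipliers reach the exponent $2$. Bounds of order $\varepsilon^{-2}$ for nonconvex ADMM appear in \cite{GMM,JLMZ}; as discussed in \cite{LLX1}, they carry a factor $\kappa^2$. A method of this type for \eqref{eq:P} was analyzed by Bo\c{t} et al.\ \cite{BCN}. The results closest to ours are due to Liu et al.\ \cite{LLX1,LLX2}. For a convex Lipschitz function $g$ and an $L$-smooth term, they proved an upper bound $\cO(\kappa L\Delta\varepsilon^{-2}\log\varepsilon^{-1})$ and, for linear-span methods, a lower bound $\Omega(\kappa L\Delta\varepsilon^{-2})$. One can make $g$ convex by adding $\frac\rho2\|\cdot\|^2$ to it and compensating in $H$. Even if the loss of Lipschitz continuity is disregarded, their upper bound then becomes
\begin{equation}\label{eq:old}
\cO\big(\kappa\,(L_{11}+L_{12}+L_{22}+\rho\|A\|^2)\,\Delta\varepsilon^{-2}\log\varepsilon^{-1}\big).
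\end{equation}

In this paper we show that the number of gradient and proximal evaluations needed for \eqref{eq:P} is
\begin{equation}\label{eq:main}
\Theta\Big(\big(L_{11}+\kappa\sqrt{L_{22}M}\big)\frac{\Delta}{\varepsilon^{2}}\Big),\qquad
M=\min\big\{L_{22}+\min\{L_{11},L_{12}\}+\rho\|A\|^2,\ \kappa^2L_{22}\big\}.
\end{equation}
The upper bound (Theorem~\ref{t:upper}) uses the stationarity measure of \cite{LZ}, weaker assumptions, and a single application of $(AA^*)^{-1}$. Compared with \eqref{eq:old}, it has no logarithm, it grows only like $\sqrt\rho$, and it stays bounded as $\rho$ or $L_{12}$ tends to infinity. For example, if $L_{11}=L_{12}=L_{22}=1$ and $\rho\|A\|^2=\kappa$, then the coefficient of $\Delta\varepsilon^{-2}$ is $\kappa^{3/2}$, whereas both ADMM and \eqref{eq:old} give at least $\kappa^2$. The lower bound (Theorem~\ref{t:lower}) applies to randomized algorithms that know $f$, $H$ and $A$ completely and may call $\prox_{\mu g}$ with any $\mu>0$. In particular, it shows that the factor $\kappa^2$ is unavoidable for general nonconvex $g$.

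Variable smoothing is slow because the smoothing parameter $\mu$ must tend to zero to remove the bias of the Moreau envelope. We keep $\mu$ fixed and cancel the bias by replacing the matrix $S$ of a quadratic model with $S-\mu I$. The resulting function is the forward--backward envelope \cite{PB,TSP} of the model, written in a variable in which no inverse of $AA^*$ appears. We minimize it by the accelerated proximal point technique for smooth weakly convex functions \cite{CDHS0,LOZ}.

Section~\ref{s:prelim} collects the tools we need, and Section~\ref{s:stat} fixes the assumptions and the stationarity measure. The algorithm is stated and analyzed in Section~\ref{s:alg}. Section~\ref{s:lower} constructs examples showing that its complexity cannot be improved.

\section{Preliminaries}\label{s:prelim}

All spaces are Euclidean. From now on, $\cO$, $\Omega$ and $\Theta$ hide absolute constants only. We put $t_+=\max\{t,0\}$. For a positive definite matrix $B$, let $\langle s,s'\rangle_B=\langle s,Bs'\rangle$, with norm $\|\cdot\|_B$. The limiting subdifferential is denoted by $\partial$. A function $F$ is \emph{$\rho$-weakly convex} if $F+\frac\rho2\|\cdot\|^2$ is convex; by convention, $\rho=+\infty$ imposes no condition. For $\mu>0$, the \emph{Moreau envelope} and the \emph{proximal operator} are
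\[
F_\mu(w)=\inf_p\Big\{F(p)+\frac{\|w-p\|^2}{2\mu}\Big\},\qquad
\prox_{\mu F}(w)=\argmin_p\Big\{F(p)+\frac{\|w-p\|^2}{2\mu}\Big\}.
\]
Every $p\in\prox_{\mu F}(w)$ satisfies $(w-p)/\mu\in\partial F(p)$.

If $\nabla F$ is $L$-Lipschitz continuous, then the descent lemma gives
$F(s')\le F(s)+\langle r,s'-s\rangle+\frac L2\|s'-s\|^2$ for all $s'$, with $r=\nabla F(s)$. Conversely, if a finite convex function satisfies such an inequality at every $s$ with some $r=r(s)$, then $r$ is its gradient and is $L$-Lipschitz continuous.

\begin{lemma}\label{l:env}
If $F$ is proper, lower semicontinuous and $\rho$-weakly convex, and $\mu\rho\le1/2$, then $F_\mu+\rho\|\cdot\|^2$ is convex.
\end{lemma}
\begin{proof}
The quadratic form $\frac1{2\mu}\|w-p\|^2+\rho\|w\|^2-\frac\rho2\|p\|^2$ is nonnegative, hence convex in $(w,p)$. Add the convex function $F(p)+\frac\rho2\|p\|^2$ and minimize over $p$.
\end{proof}

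The next result is obtained by running the fast gradient method followed by the method OGM-G.

\begin{lemma}[\cite{KF,NGGD}; see also \cite{LOZ}]\label{l:ogm}
Let $\phi$ be a convex function with $L$-Lipschitz gradient and a minimizer $s^*$, and let $0<\delta\le L$. There is a fixed-step gradient method, depending only on $L$ and $\delta$, which from any starting point $s$ uses $\cO(\sqrt{L/\delta})$ gradients and returns $s^+$ with $\|\nabla\phi(s^+)\|\le\delta\|s-s^*\|$.
\end{lemma}

We also need a form of the classical Chebyshev estimate for linear systems.

\begin{lemma}\label{l:lin}
Let $\sigma^2I\preceq AA^*\preceq a^2I$ with $0<\sigma\le a$, and let $\kappa=a/\sigma$. Given the vector $Ab$ and $\delta>0$, the minimal residual method finds $\zeta$ with $\|Ab+AA^*\zeta\|\le\sigma\delta$ using $\cO(\kappa\log(2+\|b\|/\delta))$ products with $A$ and $A^*$.
\end{lemma}
\begin{proof}
After $k$ steps, the residual is the least value of $\|\pi(AA^*)Ab\|$ over polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. Let $i=\lceil\kappa\rceil$, let $\mathsf T_{2i+1}$ be the Chebyshev polynomial, and define
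\[
\pi(t^2)=\frac{(-1)^ia\,\mathsf T_{2i+1}(t/a)}{(2i+1)t}.
\]
Then $\deg\pi=i$ and $\pi(0)=1$. On $[\sigma,a]$ we have $|t\pi(t^2)|\le\sigma/2$, and hence $|\pi(t^2)|\le1/2$. Using $\pi^j$, we see that the residual after $ij$ steps is at most $2^{-j}\sigma\|b\|$ for every $j\ge1$.
\end{proof}

\section{Approximate stationary points}\label{s:stat}

We work under the following two assumptions.

\begin{assumption}\label{a:H}
The function $H$ is continuously differentiable. There are $L_{11},L_{22}>0$ and $L_{12}\ge0$ such that, for all $x$ and $y$, the maps $\nabla_xH(\cdot,y)$, $\nabla_xH(x,\cdot)$ and $\nabla_yH(x,\cdot)$ are Lipschitz continuous with constants $L_{11}$, $L_{12}$ and $L_{22}$, respectively.
\end{assumption}

\begin{assumption}\label{a:g}
The functions $f$ and $g$ are proper and lower semicontinuous, $f$ is convex, and $g$ is $\rho$-weakly convex with $\rho\in[0,+\infty]$. We have $\sigma^2I\preceq AA^*\preceq a^2I$ with $0<\sigma\le a$. The starting point satisfies $\cL(x^0,y^0)-\inf\cL\le\Delta<+\infty$.
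\end{assumption}

Let $A^\dagger=A^*(AA^*)^{-1}$, so that $\|A^\dagger\|\le1/\sigma$, and let $P=I-A^\dagger A$ be the orthogonal projector onto $\ker A$. Set
\[
\kappa=\frac a\sigma,\qquad
\bar\rho=L_{22}+\min\{L_{11},L_{12}\}+\rho a^2,\qquad
M=\min\{\bar\rho,\kappa^2L_{22}\}.
\]
Note that $L_{22}\le M\le\kappa^2L_{22}$.

\begin{remark}\label{r:basic}
Integrating $\nabla_xH$ along a segment gives
\[
|H(x',y')-H(x,y')-H(x',y)+H(x,y)|\le L_{12}\|x'-x\|\,\|y'-y\|.
\]
Letting $y'\to y$, we find that $\nabla_yH(\cdot,y)$ is also $L_{12}$-Lipschitz continuous. Moreover, $g(p)\ge\inf\cL-f(x^0)-H(x^0,A^\dagger p)$. By the descent lemma,
\begin{equation}\label{eq:minor}
g+\tfrac{L_{22}}2\|A^\dagger\cdot\|^2\ \text{ is bounded below by an affine function.}
\end{equation}
In particular, $\prox_{\mu g}$ has nonempty values for $\mu<\sigma^2/L_{22}$, even if $\rho=+\infty$.
\end{remark}

We use the measure of \cite[Definition~3.1]{LZ}. It is built on the gradient mapping
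\[
G_\lambda(x,y)=\frac1\lambda\big(x-\prox_{\lambda f}(x-\lambda\nabla_xH(x,y))\big).
\]
We write $G=G_{1/L_{11}}$; other values of $\lambda$ are covered in Remark~\ref{r:after}.

\begin{definition}
A pair $(x,y)$ is an \emph{$\varepsilon$-approximate stationary point} of \eqref{eq:P} if
\[
\cR(x,y):=\|G(x,y)\|+\dist\big(-\nabla_yH(x,y),A^*\partial g(Ay)\big)\le\varepsilon.
\]
\end{definition}

The following lemma is a variant of \cite[Lemma~3.2]{LZ}.

\begin{lemma}\label{l:transfer}
Suppose that Assumptions~\ref{a:H} and~\ref{a:g} are in force. If $v\in\partial g(z)$ and $\hat y=y+A^\dagger(z-Ay)$, then
\[
\cR(x,\hat y)\le\|G(x,y)\|+\|\nabla_yH(x,y)+A^*v\|+(L_{12}+L_{22})\|\hat y-y\|.
\]
\end{lemma}
\begin{proof}
We have $A\hat y=z$, so $v\in\partial g(A\hat y)$. The map $\nabla_yH(x,\cdot)$ is $L_{22}$-Lipschitz continuous. Since $\prox_{\lambda f}$ is nonexpansive, $G(x,\cdot)$ is $L_{12}$-Lipschitz continuous.
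\end{proof}

\section{Proposed algorithm and complexity analysis}\label{s:alg}

Assumptions~\ref{a:H} and~\ref{a:g} hold throughout this section. We fix $\varepsilon>0$ with $\varepsilon^2\le L_{22}\Delta$, which can always be arranged by increasing $\Delta$, and put $\eta=\varepsilon/14$.

For $z\in\dom g$, $u\in\R^d$ and $\ell\ge2L_{22}$, the update of the second block is based on the model
\[
q_\ell(p)=g(p)-\langle u,p-z\rangle+\frac\ell2\|A^\dagger(p-z)\|^2 ,
\]
which is bounded below by \eqref{eq:minor}. Set
\[
\mu=\frac{\sigma^2}{2\ell},\qquad S=\frac1\ell AA^*,\qquad B=S-\mu I\succeq\mu I.
\]
The last term of $q_\ell$ equals $\frac12\|p-z\|_{S^{-1}}^2$. We define the \emph{corrected smoothing} of $q_\ell$ by
\begin{equation}\label{eq:Psi}
\Psi(s)=\frac12\|s\|_B^2+\min_p\Big\{g(p)-\langle u,p-z\rangle+\frac1{2\mu}\|z+Bs-p\|^2\Big\}.
\end{equation}
The minimum is attained at any $p(s)\in\prox_{\mu g}(z+\mu u+Bs)$. Given such a point, let
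\[
v(s)=u+\frac{z+Bs-p(s)}\mu\in\partial g(p(s)),\qquad r(s)=s+v(s)-u.
\]
Computing $\Psi(s)$, $p(s)$, $v(s)$ and $r(s)$ takes $\cO(1)$ products with $A,A^*$ and one \emph{proximal evaluation of $g$}, by which we mean a proximal point together with the value of $g$ there.

\begin{lemma}\label{l:Psi}
Let $s\in\R^d$ and write $p=p(s)$, $v=v(s)$, $r=r(s)$. Then:
\begin{enumerate}[(i)]
\item $q_\ell(p)\le\Psi(s)$ and $\|A^*(v-u)+\ell A^\dagger(p-z)\|^2\le\ell\|r\|_B^2$.
\item For every $p'$, the point $s'=S^{-1}(p'-z)$ satisfies $\Psi(s')\le q_\ell(p')$ and $\|s'\|_B^2\le\ell\|A^\dagger(p'-z)\|^2$. In particular, $\Psi(0)\le g(z)$.
\item $\Psi(s')\le\Psi(s)+\langle r,s'-s\rangle_B+\kappa^2\|s'-s\|_B^2$ for every $s'$.
\item If $\bar\rho\le\kappa^2L_{22}$ and $\nu=2M/\ell$, then $\Psi+\frac\nu2\|\cdot\|_B^2$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $v-u=r-s$ and $p-z=Ss-\mu r$. Since $\mu S^{-1}\preceq I$,
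\[
\|p-z\|^2_{S^{-1}}\le\|s\|_S^2-2\mu\langle s,r\rangle+\mu\|r\|^2=\|s\|_B^2+\mu\|v-u\|^2 ,
\]
which gives the first inequality. From $\ell A^\dagger=A^*S^{-1}$ we get
\[
A^*(v-u)+\ell A^\dagger(p-z)=A^*(r-\mu S^{-1}r)=A^*S^{-1}Br.
\]
The squared norm of this vector is $\ell\langle r,BS^{-1}Br\rangle\le\ell\|r\|_B^2$.

(ii) Use $p'$ as a candidate in \eqref{eq:Psi}. We have $z+Bs'-p'=-\mu s'$ and
$\|s'\|_B^2+\mu\|s'\|^2=\|s'\|_S^2=\ell\|A^\dagger(p'-z)\|^2$.

(iii) Using $p$ as a candidate for $\Psi(s')$ and expanding the squares, we obtain
\[
\Psi(s')\le\Psi(s)+\langle r,s'-s\rangle_B+\frac12\|s'-s\|_B^2+\frac1{2\mu}\|B(s'-s)\|^2 .
\]
It remains to note that $1+\|B\|/\mu\le a^2/(\ell\mu)=2\kappa^2$.

(iv) Here $\rho a^2\le M\le\kappa^2L_{22}$, so $\mu\rho\le1/4$. By Lemma~\ref{l:env}, the function $\Psi(s)+\rho\|Bs\|^2$ is convex. Finally, $2\rho B^2\preceq(2\rho a^2/\ell)B\preceq\nu B$.
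\end{proof}

Parts (i) and (ii) give $\inf\Psi=\inf q_\ell$. Thus the smoothing has no bias, although $\mu$ is independent of $\varepsilon$.

We define a procedure $\cS(z,u,\ell)$ that generates $s_0=0,s_1,s_2,\dots$ as follows.
\begin{itemize}
\item If $\bar\rho>\kappa^2L_{22}$, then $s_{j+1}=s_j-r(s_j)/(2\kappa^2)$.
\item If $\bar\rho\le\kappa^2L_{22}$, let $\nu=2M/\ell\le\kappa^2$ and $\phi_j=\Psi+\nu\|\cdot-s_j\|_B^2$. By Lemma~\ref{l:Psi}(iii)--(iv), with respect to $\langle\cdot,\cdot\rangle_B$ the function $\phi_j$ is $\nu$-strongly convex, and its gradient $r(s)+2\nu(s-s_j)$ is $4\kappa^2$-Lipschitz continuous. Let $s_{j+1}$ be the point given by Lemma~\ref{l:ogm} for $\phi_j$ in this inner product, with starting point $s_j$ and $\delta=\nu/3$.
\end{itemize}
The procedure stops at the first $j\ge1$ with $\ell\|r(s_j)\|_B^2\le\eta^2$, and returns
\[
(p,v,D)=\big(p(s_j),\ v(s_j),\ g(z)-\Psi(s_j)\big).
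\]

\begin{lemma}\label{l:S}
Let $\ell=2L_{22}$, or let $\ell=8M$ and $\bar\rho\le\kappa^2L_{22}$. Then $\cS(z,u,\ell)$ terminates, and the following hold.
\begin{enumerate}[(i)]
\item $D\ge0$, $v\in\partial g(p)$, $q_\ell(p)\le g(z)-D$, and $\|A^*(v-u)+\ell A^\dagger(p-z)\|\le\eta$.
\item It uses $\cO\big(\kappa\sqrt{\ell/M}\,(1+MD/\eta^2)\big)$ proximal evaluations of $g$ and products with $A,A^*$.
\item If $\bar\rho\le\kappa^2L_{22}$, then $q_\ell(p')+2M\|A^\dagger(p'-z)\|^2\ge g(z)-D$ for every $p'$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $\bar\rho>\kappa^2L_{22}$, so that $\kappa^2\ell=2M$. Lemma~\ref{l:Psi}(iii) gives
\[
\Psi(s_j)-\Psi(s_{j+1})\ge\frac{\|r(s_j)\|_B^2}{4\kappa^2}=\frac{\ell\|r(s_j)\|_B^2}{8M}.
\]
Each step costs $\cO(1)=\cO(\kappa\sqrt{\ell/M})$ operations of the kinds counted in (ii).

Now let $\bar\rho\le\kappa^2L_{22}$. Gradients are taken with respect to $\langle\cdot,\cdot\rangle_B$. Let $s^*$ minimize $\phi_j$, and put $\delta_j=\|s_{j+1}-s_j\|_B$. By strong convexity,
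\[
\nu\|s_{j+1}-s^*\|_B\le\|\nabla\phi_j(s_{j+1})\|_B\le\tfrac\nu3\|s_j-s^*\|_B.
\]
Hence $\delta_j\ge\frac23\|s_j-s^*\|_B$, and so
\begin{equation}\label{eq:rel}
\|\nabla\phi_j(s_{j+1})\|_B\le\tfrac12\nu\delta_j,\qquad\|r(s_{j+1})\|_B\le\tfrac52\nu\delta_j.
\end{equation}
The first inequality and strong convexity give $\phi_j(s_j)\ge\phi_j(s_{j+1})$. Therefore
\[
\Psi(s_j)-\Psi(s_{j+1})\ge\nu\delta_j^2\ge\frac{2\ell\|r(s_{j+1})\|_B^2}{25M}.
\]
Each step costs $\cO(\kappa/\sqrt\nu)=\cO(\kappa\sqrt{\ell/M})$ operations.

In both cases $\Psi(s_j)$ is nonincreasing and lies between $\inf q_\ell$ and $g(z)$. Each failed stopping test corresponds to a separate decrease of at least $2\eta^2/(25M)$. So the procedure stops after at most $1+25MD/(2\eta^2)$ steps. This proves (ii), and (i) follows from Lemma~\ref{l:Psi}(i).

For (iii), strong convexity and \eqref{eq:rel} yield
\[
\min\phi_0\ge\phi_0(s_1)-\frac{\|\nabla\phi_0(s_1)\|_B^2}{2\nu}\ge\Psi(s_1)\ge g(z)-D.
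\]
By Lemma~\ref{l:Psi}(ii), $\min\phi_0\le q_\ell(p')+\nu\ell\|A^\dagger(p'-z)\|^2$, and $\nu\ell=2M$.
\end{proof}

Algorithm~\ref{algo} alternates this procedure with proximal gradient steps in $x$. The vectors $u^k$ and $y^{k+1}$ in Step~3 are computed by Lemma~\ref{l:lin}, as corrections of $u^{k-1}$ and $y^k-e^k/(2L_{22})$, respectively. The operator $A^\dagger$ is applied only to form the output.

\begin{algorithm}[htb]
\caption{Corrected smoothing alternating proximal gradient (CsaPG)}\label{algo}

\textbf{Step 1.} Set $z^0=Ay^0$, $u^{-1}=0$, $k=0$, and
\[
L=L_{11}+L_{22},\qquad\omega=\frac{\eta L_{22}}{6L},\qquad\tau=\frac{\omega}{L_{12}+L_{22}}.
\]

\textbf{Step 2.} Starting from $x=x^k$, replace $x$ by $x-G(x,y^k)/L_{11}$ as long as $\|G(x,y^k)\|>\eta$. Call the final point $x^{k+1}$.

\textbf{Step 3.} Let $c^k=\nabla_yH(x^{k+1},y^k)$. Find $u^k$ such that $e^k=c^k+A^*u^k$ satisfies $\|Ae^k\|\le\sigma\omega$. Compute
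\[
(z^{k+1},v^{k+1},D_k)=\cS(z^k,u^k,2L_{22}).
\]
Find $y^{k+1}\in y^k-e^k/(2L_{22})+\operatorname{ran}A^*$ with $\|Ay^{k+1}-z^{k+1}\|\le\sigma\tau$.

\textbf{Step 4.} If $\|G(x^{k+1},y^{k+1})\|+\|\nabla_yH(x^{k+1},y^{k+1})+A^*v^{k+1}\|\le6\eta$, return
\[
\big(x^{k+1},\ y^{k+1}+A^\dagger(z^{k+1}-Ay^{k+1})\big).
\]

\textbf{Step 5.} If $L_{12}\le\bar\rho\le\kappa^2L_{22}$, $D_k\le\eta^2/M$ and $\|e^k\|\le\eta$, compute $(p,v,D)=\cS(z^k,u^k,8M)$ and return
\[
\big(x^{k+1},\ y^k+A^\dagger(p-Ay^k)\big).
\]
Otherwise increase $k$ by one and go back to Step 2.
\end{algorithm}

The analysis follows the points
\[
\hat y^k=y^k+A^\dagger(z^k-Ay^k)=Py^k+A^\dagger z^k,
\]
which satisfy $A\hat y^k=z^k$ and $\|\hat y^k-y^k\|\le\tau$. Their increments have the orthogonal decomposition
\begin{equation}\label{eq:h}
h^k:=\hat y^{k+1}-\hat y^k=-\frac{Pe^k}{2L_{22}}+A^\dagger(z^{k+1}-z^k).
\end{equation}
Let $X_k$ be the sum of $\|G(x,y^k)\|^2/(4L_{11})$ over the updates made in Step~2 of iteration $k$, and let
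\[
E_k=X_k+D_k+\frac{\|Pe^k\|^2}{4L_{22}}+\frac{L_{22}}4\|h^k\|^2 .
\]

\begin{lemma}\label{l:descent}
In every iteration, Step~2 terminates and
\begin{gather}
\cL(x^{k+1},\hat y^{k+1})\le\cL(x^k,\hat y^k)-E_k+\frac{\eta^2}{8L},\label{eq:descent}\\
\|\nabla_yH(x^{k+1},y^{k+1})+A^*v^{k+1}\|\le2\eta+3L_{22}\|h^k\|.\label{eq:yres}
\end{gather}
\end{lemma}
\begin{proof}
Consider an update $x^+=x-G/L_{11}$, where $G=G(x,y^k)$ and $\|G\|>\eta\ge4\omega$. We have $G-\nabla_xH(x,y^k)\in\partial f(x^+)$ and $\|\nabla_xH(x,y^k)-\nabla_xH(x,\hat y^k)\|\le\omega$. The convexity of $f$ and the descent lemma give
\[
\cL(x^+,\hat y^k)-\cL(x,\hat y^k)\le-\frac{\|G\|^2}{2L_{11}}+\frac{\omega\|G\|}{L_{11}}\le-\frac{\|G\|^2}{4L_{11}}.
\]
Hence Step~2 terminates, and $\cL(x^{k+1},\hat y^k)\le\cL(x^k,\hat y^k)-X_k$.

Put $\tilde c=Pe^k-A^*u^k$. Then $c^k-\tilde c=A^\dagger Ae^k$ has norm at most $\omega$, so
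\begin{equation}\label{eq:ctilde}
\|\nabla_yH(x^{k+1},\hat y^k)-\tilde c\|\le2\omega.
\end{equation}
By \eqref{eq:h} and Lemma~\ref{l:S}(i),
\[
g(z^{k+1})+\langle\tilde c,h^k\rangle+L_{22}\|h^k\|^2
=q_{2L_{22}}(z^{k+1})-\frac{\|Pe^k\|^2}{4L_{22}}
\le g(z^k)-D_k-\frac{\|Pe^k\|^2}{4L_{22}}.
\]
Together with the descent lemma and \eqref{eq:ctilde}, this yields
\[
\cL(x^{k+1},\hat y^{k+1})\le\cL(x^{k+1},\hat y^k)-D_k-\frac{\|Pe^k\|^2}{4L_{22}}-\frac{L_{22}}2\|h^k\|^2+2\omega\|h^k\|.
\]
Now \eqref{eq:descent} follows from $2\omega\|h^k\|\le\frac{L_{22}}4\|h^k\|^2+4\omega^2/L_{22}$ and $4\omega^2/L_{22}\le\eta^2/(8L)$.

Next, by Lemma~\ref{l:S}(i), the vector
\[
\tilde c+2L_{22}h^k+A^*v^{k+1}=A^*(v^{k+1}-u^k)+2L_{22}A^\dagger(z^{k+1}-z^k)
\]
has norm at most $\eta$. By \eqref{eq:ctilde}, $\|\nabla_yH(x^{k+1},y^{k+1})-\tilde c\|\le3\omega+L_{22}\|h^k\|$. Since $3\omega\le\eta$, we obtain \eqref{eq:yres}.
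\end{proof}

\begin{lemma}\label{l:count}
Algorithm~\ref{algo} stops in an iteration $K\le1+8L\Delta/\eta^2$, and $\sum_{k=0}^KE_k\le3\Delta$. If $\bar\rho\le\kappa^2L_{22}$, then also $K\le1+48M\Delta/\eta^2$.
\end{lemma}
\begin{proof}
Suppose that iteration $K$ is reached, and let $k<K$. The test of Step~4 failed in iteration $k$. By \eqref{eq:yres}, either $\|G(x^{k+1},y^{k+1})\|>\eta$ or $L_{22}\|h^k\|>\eta$. In both cases $X_{k+1}+\frac{L_{22}}4\|h^k\|^2\ge\eta^2/(4L)$. Summing \eqref{eq:descent} and using $\hat y^0=y^0$, we get
\[
\frac{K\eta^2}{4L}\le\sum_{k=0}^KE_k\le\Delta+\frac{(K+1)\eta^2}{8L}.
\]
Hence $K\le1+8L\Delta/\eta^2$ and $\sum_kE_k\le2\Delta+\eta^2/(4L)\le3\Delta$.

Now let $\bar\rho\le\kappa^2L_{22}$, so that $M=\bar\rho$. If $L_{12}>\bar\rho$, then $\min\{L_{11},L_{12}\}=L_{11}$. Thus $M\ge L$, and the last claim follows from the first. If $L_{12}\le\bar\rho$, then for each $k<K$ the failure of the test in Step~5 gives $D_k>\eta^2/M$ or $\|Pe^k\|\ge\|e^k\|-\omega>\eta/2$. So $E_k\ge\eta^2/(16M)$ for $k<K$, and $K\le48M\Delta/\eta^2$.
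\end{proof}

\begin{lemma}\label{l:output}
The output of Algorithm~\ref{algo} is an $\varepsilon$-approximate stationary point. The call of $\cS$ in Step~5 uses $\cO(\kappa)$ proximal evaluations of $g$ and products with $A,A^*$.
\end{lemma}
\begin{proof}
If the algorithm stops in Step~4, then Lemma~\ref{l:transfer} bounds $\cR$ by $6\eta+\omega\le\varepsilon$.

Suppose that it stops in Step~5, and put $h=A^\dagger(p-z^k)$. Apply Lemma~\ref{l:S}(i) to the call in Step~5, and Lemma~\ref{l:S}(iii) to the call in Step~3. Since $L_{22}\le M$,
\[
g(z^k)-D\ge q_{8M}(p)\ge q_{2L_{22}}(p)+3M\|h\|^2\ge g(z^k)-D_k+M\|h\|^2 .
\]
Thus $D+M\|h\|^2\le D_k\le\eta^2/M$, and Lemma~\ref{l:S}(ii) gives the bound on the cost. It also follows that $\|h\|\le\eta/M$, and therefore $\|A^*(v-u^k)\|\le\eta+8M\|h\|\le9\eta$. Hence
\[
\|\nabla_yH(x^{k+1},y^k)+A^*v\|\le\|e^k\|+9\eta\le10\eta.
\]
The second component of the output is $\hat y^k+h$, which is within $\tau+\eta/M$ of $y^k$. We have $\|G(x^{k+1},y^k)\|\le\eta$ and $L_{12}+L_{22}\le2M$. So Lemma~\ref{l:transfer} bounds $\cR$ by $\eta+10\eta+\omega+2\eta\le\varepsilon$.
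\end{proof}

\begin{theorem}\label{t:upper}
Let Assumptions~\ref{a:H} and~\ref{a:g} hold, and let $0<\varepsilon\le\sqrt{L_{22}\Delta}$. Then Algorithm~\ref{algo} returns an $\varepsilon$-approximate stationary point of \eqref{eq:P}. It uses
\begin{enumerate}[(i)]
\item $\cO\big((L_{11}+L_{22})\Delta\varepsilon^{-2}\big)$ evaluations of $\nabla_xH$, $\nabla_yH$ and the proximal operator of $f$;
\item $N_g=\cO\big((L_{11}+\kappa\sqrt{L_{22}M})\Delta\varepsilon^{-2}\big)$ proximal evaluations of $g$, where the term $L_{11}$ can be omitted if $\bar\rho\le\kappa^2L_{22}$;
\item one application of $(AA^*)^{-1}$ and, with $\vartheta=(L_{11}+L_{12}+L_{22})/L_{22}$,
\[
\cO\Big(N_g+\kappa\log(2\vartheta)\,\frac{(L_{11}+L_{22})\Delta}{\varepsilon^2}
+\kappa\log\Big(2+\frac{\|\nabla_yH(x^0,y^0)\|}{\varepsilon}\Big)\Big)
\]
products with $A$ and $A^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Termination and correctness are Lemmas~\ref{l:count} and~\ref{l:output}.

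(i) Since $\sum_kX_k\le3\Delta$, Step~2 makes at most $12L_{11}\Delta/\eta^2$ updates in total. Each of the $K+1$ iterations needs $\cO(1)$ further evaluations.

(ii) By Lemma~\ref{l:S}(ii), Lemma~\ref{l:output} and $\sum_kD_k\le3\Delta$,
\[
N_g=\cO\Big(\kappa\sqrt{L_{22}/M}\,(K+1)+\kappa\sqrt{L_{22}M}\,\Delta\eta^{-2}+\kappa\Big).
\]
The last term is dominated by the second. If $\bar\rho\le\kappa^2L_{22}$, then so is the first, because $K+1=\cO(M\Delta/\eta^2)$. Otherwise $\kappa\sqrt{L_{22}/M}=1$, and the first term is $\cO(L\Delta/\eta^2)$.

(iii) It remains to count the products spent on the two linear systems of Step~3. Put $h^{-1}=0$ and
\[
t_k=\frac{L_{22}}\eta\big(\|x^{k+1}-x^k\|+\|h^{k-1}\|+\|h^k\|\big).
\]
We have $\|x^{k+1}-x^k\|\le4X_k/\eta$ and $L_{22}\|h^k\|/\eta\le1+L_{22}^2\|h^k\|^2/\eta^2$. So Lemma~\ref{l:count} gives $\sum_kt_k=\cO(L\Delta/\eta^2)$.

The first system has tolerance $\delta=\omega\ge\eta/(6\vartheta)$. For $k\ge1$, its initial residual is $Ab$ with $b=c^k-c^{k-1}+A^\dagger Ae^{k-1}$. By Remark~\ref{r:basic},
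\[
\|b\|\le L_{12}\|x^{k+1}-x^k\|+L_{22}\|h^{k-1}\|+3\omega.
\]
For $k=0$ we have $b=c^0$ and $\|b\|\le L_{12}\|x^1-x^0\|+\|\nabla_yH(x^0,y^0)\|$.

The second system has tolerance $\delta=\tau\ge\omega/(\vartheta L_{22})$. Its initial residual is $Ab$ with
\[
b=y^k-\hat y^k-\frac{A^\dagger Ae^k}{2L_{22}}-A^\dagger(z^{k+1}-z^k),\qquad
\|b\|\le\tau+\frac{\omega}{2L_{22}}+\|h^k\|.
\]
Apart from the initial gradient, both systems thus have $\|b\|/\delta=\cO(\vartheta^2(1+t_k))$. By Lemma~\ref{l:lin} and $\log(1+t_k)\le t_k$, they cost $\cO(\kappa(\log(2\vartheta)+t_k))$ products. The initial gradient adds $\cO(\kappa\log(2+\|\nabla_yH(x^0,y^0)\|/\varepsilon))$ products for $k=0$. Summing over $k$ proves (iii).
\end{proof}

\begin{remark}\label{r:after}
\begin{enumerate}[(i)]
\item If $L_{11},L_{12}=\cO(L_{22})$, then all operations together number
\[
\cO\Big(\kappa\min\Big\{\sqrt{1+\rho a^2/L_{22}},\ \kappa\Big\}\frac{L_{22}\Delta}{\varepsilon^2}\Big),
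\]
apart from the additive logarithmic cost of the first linear system.
\item The method of \cite{LZ} calls $\prox_{\mu g}$ only for $\mu<1/\rho$, where it is a convex problem. If $\rho a^2\le\kappa^2L_{22}$, then Algorithm~\ref{algo} does the same, since $\mu\rho\le1/4$. For larger finite $\rho$, this can be enforced by decreasing $\sigma$ to $\sqrt{L_{22}/\rho}$. The bound then reads $N_g=\cO((L_{11}+\rho a^2)\Delta\varepsilon^{-2})$.
\item To handle all $\lambda>0$ at once, run the algorithm with $\max\{L_{11},L_{12}\}$ in place of $L_{11}$, and take one more proximal gradient step $x\mapsto x^+$ from the output $(x,y)$. Then $\dist(-\nabla_xH(x^+,y),\partial f(x^+))\le2\|G(x,y)\|$, and this distance bounds $\|G_\lambda(x^+,y)\|$ for every $\lambda$. The second term of $\cR$ grows by at most $\|G(x,y)\|$. So $(x^+,y)$ is $3\varepsilon$-approximately stationary for every choice of $\lambda$.
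\end{enumerate}
\end{remark}

\section{Worst-case examples}\label{s:lower}

In this section, an algorithm is any measurable randomized procedure that is given $f$, $H$ and $A$ and learns about $g$ through queries. A \emph{query} is a pair $(w,\mu)$ with arbitrary $w\in\R^d$ and $\mu>0$. The answer consists of $g(w)$, the lexicographically first point $p$ of $\prox_{\mu g}(w)$, and $g(p)$. Our functions $g$ will be Lipschitz continuous, so this set is nonempty and compact.

We use the chain and random rotation framework of Carmon et al.\ \cite{CDHS}. Lengthening a nonconvex chain by convex subchains is an idea used in \cite{LTZJ,PZL}. Flat regions that hide information from a proximal oracle go back to Woodworth and Srebro \cite{WS}, and a maximum with a radial function is a known way to handle large queries; see, e.g., \cite{LP}. Two further difficulties arise here. The measure $\cR$ discounts some directions by the factor $\kappa$, and a query with large $\mu$ solves a nonconvex problem globally.

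We first normalize the parameters. For $\lambda,s,b>0$, replace $(f,g,H,A)$ by
\[
\big(\lambda s^2f(\cdot/s),\ \lambda s^2g(\cdot/(bs)),\ \lambda s^2H(\cdot/s,\cdot/s),\ bA\big).
\]
This multiplies $a$ and $\sigma$ by $b$; the constants $L_{ij}$, $\rho a^2$ and $M$ by $\lambda$; the measure $\cR$ by $\lambda s$; the gap by $\lambda s^2$; and the Lipschitz constant $L_g$ of $g$ by $\lambda s/b$. The quantities $\kappa$, $L_{22}/M$, $M\Delta/\varepsilon^2$ and $aL_g/\sqrt{M\Delta}$ are unchanged. So we may prescribe $a$, $M$ and $\varepsilon$.

Fix $C^2$ functions $\psi_1,\psi_2,\psi_3:\R\to\R$ with bounded first and second derivatives such that
\begin{itemize}
\item $\psi_1=0$ on $(-\infty,2]$, and $\psi_1(\beta)\ge\beta-3$ for all $\beta$;
\item $\psi_2$ is nonincreasing, $\psi_2=1$ on $(-\infty,1]$, and $\psi_2=0$ on $[2,\infty)$;
\item $|\psi_3|\le1$, and $\psi_3(\alpha)=\alpha$ for $|\alpha|\le1/2$.
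\end{itemize}
Let $\psi(\beta,\alpha)=\psi_1(\beta)-\alpha+\psi_2(\beta)(1+\psi_3(\alpha))-1$. This function vanishes on $[-\frac12,\frac12]^2$ and satisfies
\begin{equation}\label{eq:psi}
\psi(\beta,\alpha)\ge\beta-\alpha-4,\qquad
\partial_\beta\psi\le0\ \text{ if }\beta\le2,\qquad
\partial_\alpha\psi=-1\ \text{ if }\beta\ge2.
\end{equation}
Let $C_1\ge1$ be an absolute constant bounding the norms of the gradients and Hessians of $\psi$ and $\psi_1$. We normalize
\[
a=1,\qquad M=20C_1,\qquad\varepsilon=\frac1{60C_1},
\]
assume that $\Delta\ge7$, and set
\begin{gather*}
N=\big\lfloor2\kappa\sqrt{L_{22}/M}\big\rfloor\in[2,2\kappa],\qquad T=\lfloor\Delta/7\rfloor,\qquad J=NT,\\
\theta=\frac1{500C_1\kappa^2},\qquad R=\frac{4(\kappa+2C_1\sqrt T)}\theta,\qquad\Lambda=21C_1N^2R.
\end{gather*}

Let $m=d=2d_0+1$, with $d_0$ to be chosen later. Write points of $\R^d$ as $w=(z,t)$, where $z=(z',z'')\in\R^{d_0}\times\R^{d_0}$ and $t\in\R$. Let $u_1,\dots,u_J\in\R^{d_0}$ be orthonormal. Split $\{1,\dots,J\}$ into the groups $I_i=\{(i-1)N+1,\dots,iN\}$, $1\le i\le T$. Put $\gamma_j=1$ if $j$ is the first or last index of its group, and $\gamma_j=N^{-1/2}$ otherwise. In terms of the coordinates
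\[
\alpha_j=\langle z',u_j\rangle/\gamma_j,\qquad\beta_j=\langle z'',u_j\rangle/\gamma_j,
\]
define $\varphi_0(z)=-\alpha_1$, $\varphi_J(z)=\psi_1(\beta_J)$ and, for $0<j<J$,
\[
\varphi_j(z)=\begin{cases}
\psi(\beta_j,\alpha_{j+1})&\text{if }N\mid j,\\[2pt]
\frac N2\big(|\beta_j-\alpha_{j+1}|-\frac1N\big)_+^2&\text{otherwise.}
\end{cases}
\]
Let $\Gamma_j=\sum_{i<j}\varphi_i$ for $1\le j\le J+1$, and let $\Gamma=\Gamma_{J+1}$.

All the $\varphi_j$ vanish at $0$. Those with $N\mid j$ depend on disjoint sets of orthonormal coordinates. Hence any sum of them has gradient norm at most $2C_1\sqrt T$ and Hessian norm at most $C_1$. The other $\varphi_j$ are convex and nonnegative, and their sum is at most $N^2\|z\|^2$. Thus $\Gamma_j+\frac{C_1}2\|\cdot\|^2$ is convex, and its absolute value on $\{\|z\|\le4R\}$ is at most $20C_1N^2R^2<\Lambda R$. Define
\begin{equation}\label{eq:gbar}
\bar g_j(z)=\begin{cases}
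\max\big\{\Gamma_j(z)+\frac{C_1}2\|z\|^2,\ \Lambda(\|z\|-2R)\big\}&\text{if }\|z\|\le4R,\\[2pt]
\Lambda(\|z\|-2R)&\text{otherwise,}
\end{cases}
\end{equation}
and $\bar g=\bar g_{J+1}$. The first entry of the maximum is strictly larger for $\|z\|\le R$, and the second for $3R\le\|z\|\le4R$. So $\bar g_j$ is locally convex, hence convex. Since it is convex and equals $\Lambda(\|z\|-2R)$ outside a ball, it is $\Lambda$-Lipschitz continuous.

The remaining ingredients do not depend on $u_1,\dots,u_J$. Let $\mathsf h(s)=s^2/2$ for $0\le s\le R$ and $\mathsf h(s)=Rs-R^2/2$ for $s\ge R$. Put $W(w)=C_1\mathsf h(\|(z,2t)\|)$. This function is convex and $2C_1R$-Lipschitz continuous. Its gradient is $4C_1$-Lipschitz continuous and is given by
\[
\nabla W(w)=\chi(w)\,(z,4t),\qquad\chi(w)=\frac{C_1R}{\max\{R,\|(z,2t)\|\}}.
\]
Let $\Pi w=(\frac{z'-z''}2,\frac{z''-z'}2,t)$, which is an orthogonal projector, and set
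\[
A=I-\Pi+\kappa^{-1}\Pi,\qquad
Q(w)=2C_1N^2\|\Pi w\|^2+\frac\theta2\|w\|^2,\qquad
F(w)=\bar g(z)-W(w)+Q(w).
\]

\begin{example}\label{ex}
Since $\bar\rho\ge M=20C_1$, at least one of the following cases applies. We choose one, and start from $(x^0,y^0)=(0,0)$.
\begin{enumerate}[(a)]
\item If $\rho\ge4C_1$, take $f=0$, $g(w)=\bar g(z)-W(w)$ and $H(x,y)=Q(Ay)$.
\item If $L_{22}\ge4C_1$, take $f=0$, $g(w)=\bar g(z)$ and $H(x,y)=Q(Ay)-W(Ay)$.
\item If $\min\{L_{11},L_{12}\}\ge4C_1$, let $f$ be the convex conjugate of $W_\theta=W+\frac\theta2\|\cdot\|^2$, and take $g(w)=\bar g(z)$ and $H(x,y)=Q(Ay)+\frac\theta2\|Ay\|^2-\langle x,Ay\rangle$.
\end{enumerate}
We denote by $g^{[j]}$ the function obtained from $g$ by replacing $\bar g$ with $\bar g_j$.
\end{example}

For a given $z$, let $V_i$ be the total variation of the list of $2N$ numbers
\begin{equation}\label{eq:list}
\alpha_{(i-1)N+1},\ \beta_{(i-1)N+1},\ \dots,\ \alpha_{iN},\ \beta_{iN}.
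\end{equation}
Since $\gamma_j^2\ge1/N$, the Cauchy--Schwarz inequality applied to its $2N-1$ increments $\delta_l$ gives
\begin{equation}\label{eq:energy}
\mathcal E_i:=C_1N^2\sum_{j\in I_i}\gamma_j^2(\alpha_j-\beta_j)^2+\sum_{j\in I_i,\,N\nmid j}\varphi_j
\ \ge\ \frac N2\sum_l\Big(|\delta_l|-\frac1N\Big)_+^2\ \ge\ \frac14(V_i-2)_+^2 .
\end{equation}

\begin{lemma}\label{l:valid}
Example~\ref{ex} satisfies Assumptions~\ref{a:H} and~\ref{a:g}. The function $f$ is real-valued, and $g$ is Lipschitz continuous with constant $\cO(\kappa^5\sqrt\Delta)$. Moreover,
\begin{equation}\label{eq:reduce}
\dist\big(0,A\,\partial F(Ay)\big)\le6C_1\cR(x,y)\qquad\text{for all }(x,y).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $A$ is symmetric, with eigenvalues $1$ and $1/\kappa$. The convex quadratic $Q(Ay)+\frac\theta2\|Ay\|^2$ has Hessian norm at most
\[
4C_1N^2\kappa^{-2}+2\theta\le5C_1N^2\kappa^{-2}\le L_{22}.
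\]
This gives Assumption~\ref{a:H} in cases (a) and (c); in case (c) we also use $L_{12}\ge1$. In case (b), $H$ is a difference of two convex functions with $L_{22}$-Lipschitz gradients, so its gradient is $L_{22}$-Lipschitz continuous as well. The function $g$ is $4C_1$-weakly convex in case (a) and convex otherwise. Its Lipschitz constant is at most $\Lambda+2C_1R=\cO(\kappa^5\sqrt T)$. In case (c), $f$ is finite because $W_\theta$ is strongly convex.

In all cases $\cL(0,0)=0$ and $\min_x\cL(x,y)=F(Ay)$. From $W(w)\le C_1\mathsf h(\|z\|)+2C_1t^2$ we get
\[
F(w)\ge\bar g(z)-C_1\mathsf h(\|z\|)+C_1N^2\|z'-z''\|^2 .
\]
For $\|z\|\ge4R$, the right-hand side is at least $(\Lambda/2-C_1R)\|z\|\ge0$. For $\|z\|\le4R$, by \eqref{eq:psi} and \eqref{eq:energy} it is at least
\[
\sum_{i=1}^T\big(\mathcal E_i+\beta_{iN}-\alpha_{(i-1)N+1}-4\big)
\ge\sum_{i=1}^T\Big(\frac14(V_i-2)_+^2-V_i-4\Big)\ge-7T\ge-\Delta.
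\]

In cases (a) and (b), the left-hand side of \eqref{eq:reduce} equals $\cR(x,y)$. In case (c), put $w=Ay$, $G=G(x,y)$ and $x^+=x-G/L_{11}$. Then $w+G\in\partial f(x^+)$, that is, $x^+=\nabla W_\theta(w+G)$. Hence
\[
\|x-\nabla W_\theta(w)\|\le(1/L_{11}+4C_1+\theta)\|G\|\le6C_1\|G\|.
\]
Since $\nabla_yH(x,y)+A\,\partial g(w)=A\,\partial F(w)+A(\nabla W_\theta(w)-x)$, we obtain \eqref{eq:reduce}.
\end{proof}

Next we show that approximate stationarity forces the last coordinate of the chain to be large.

\begin{lemma}\label{l:chain}
If $\cR(x,y)\le\varepsilon$ in Example~\ref{ex}, then $w=(z,t)=Ay$ satisfies $\|z\|\le R$ and $\beta_J>2$.
\end{lemma}
\begin{proof}
By \eqref{eq:reduce}, there is $\xi\in\partial F(w)$ with $\|A\xi\|\le1/10$. In particular, $\|\xi\|\le\kappa$. The last component of $\xi$ is $(4C_1N^2+\theta-4\chi(w))t$, so $|t|\le\kappa$.

Every $v\in\partial\bar g(z)$ is a convex combination of gradients of the active entries in \eqref{eq:gbar}. Since $\chi(w)\le C_1$ and $\chi(w)\|z\|\le C_1R\le\Lambda$, it follows that
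$\langle v,z\rangle\ge\chi(w)\|z\|^2-2C_1\sqrt T\|z\|$. Therefore
\[
\kappa\|z\|\ge\langle\xi,(z,0)\rangle\ge\theta\|z\|^2-2C_1\sqrt T\|z\|.
\]
This gives $\|z\|\le R/4$ and $\|(z,2t)\|<R$. Consequently, the $z$-component of $\xi$ is the gradient of
\[
\Gamma(z)+C_1N^2\|z'-z''\|^2+\frac\theta2\|z\|^2 .
\]

We claim that, for $1\le i\le T$,
\begin{equation}\label{eq:claim}
\frac{\partial\varphi_{(i-1)N}}{\partial\alpha_{(i-1)N+1}}=-1\quad\Longrightarrow\quad\beta_{iN}>2.
\end{equation}
The premise holds for $i=1$. By \eqref{eq:psi}, the conclusion for $i<T$ implies the premise for $i+1$. So \eqref{eq:claim} proves the lemma.

Suppose that the premise holds and $\beta_{iN}\le2$. Then $\partial\varphi_{iN}/\partial\beta_{iN}\le0$. We test $\xi$ against the vectors
\[
e=\sum_{j\in I_i}\gamma_j(u_j,u_j,0),\qquad\zeta=\sum_{j\in I_i}\gamma_j(\alpha_ju_j,\beta_ju_j,0).
\]
We have $Ae=e$ and $\|e\|^2=2\sum_{j\in I_i}\gamma_j^2\le6$. Moving along $e$ raises all the numbers in \eqref{eq:list} at unit rate and leaves $z'-z''$ unchanged. Hence
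\[
-\frac12\le\langle A\xi,e\rangle=\langle\xi,e\rangle\le-1+\theta\sum_{j\in I_i}\gamma_j^2(\alpha_j+\beta_j).
\]
So some number in \eqref{eq:list} is at least $1/(12\theta)$. As $\beta_{iN}\le2$, we get
\begin{equation}\label{eq:Vlarge}
V_i\ge\frac1{12\theta}-2>39C_1\kappa,
\end{equation}
and all numbers in \eqref{eq:list} have absolute value at most $V_i+2$. Thus $\|\zeta\|\le\sqrt6(V_i+2)$.

The function $\mathcal E_i$ is convex, vanishes at $0$, and depends only on the numbers \eqref{eq:list}. So its derivative along $\zeta$ is at least $\mathcal E_i$. Along $\zeta$, the terms $\varphi_{(i-1)N}$ and $\varphi_{iN}$ each have derivative at least $-C_1(V_i+2)$, the term $\frac\theta2\|z\|^2$ has nonnegative derivative, and all other terms are constant. By \eqref{eq:energy},
\[
\frac14(V_i-2)^2\le\langle\xi,\zeta\rangle+2C_1(V_i+2)\le(\sqrt6\kappa+2C_1)(V_i+2)\le9C_1\kappa(V_i-2),
\]
where the last step uses $V_i+2\le2(V_i-2)$. Hence $V_i\le38C_1\kappa$, which contradicts \eqref{eq:Vlarge}.
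\end{proof}

It remains to show that a query reveals at most one new vector $u_j$. Let $P_j$ be the orthogonal projector of $\R^{d_0}$ onto $\{u_1,\dots,u_j\}^\perp$, with $P_0=I$, and let $\delta=1/(6RN^2)$. For $1\le j\le J$, call $z$, and also $w=(z,t)$, \emph{$j$-blind} if
\begin{equation}\label{eq:blind}
|\langle z',u_i\rangle|\le\delta\|P_jz'\|\quad(i>j),\qquad
|\langle z'',u_i\rangle|\le\delta\|P_{j-1}z''\|\quad(i\ge j).
\end{equation}
If $z$ is $j$-blind and $\|z\|\le3R$, then
\begin{equation}\label{eq:small}
|\alpha_i|<\frac1{2N}\quad(i>j),\qquad|\beta_i|<\frac1{2N}\quad(i\ge j),
\end{equation}
so $\varphi_j,\dots,\varphi_J$ vanish near $z$. For $\|z\|>3R$, both $\bar g$ and $\bar g_j$ equal $\Lambda(\|z\|-2R)$. Thus $\bar g=\bar g_j$ in a neighborhood of every $j$-blind point.

\begin{lemma}\label{l:hide}
If $w_0=(z_0,t_0)$ is $j$-blind, then for every $\mu>0$ the query $(w_0,\mu)$ has the same answer for $g$ and for $g^{[j]}$.
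\end{lemma}
\begin{proof}
For $\nu>0$, let $z_\nu$ be the unique minimizer of
\begin{equation}\label{eq:aux}
\bar g_j(z)+\frac\nu2\|z\|^2-\frac1\mu\langle z_0,z\rangle.
\end{equation}
The value $\bar g_j(z)$ depends only on $\|z\|$ and on the projection of $z$ onto
\[
Z_j=\operatorname{span}\{u_1,\dots,u_j\}\times\operatorname{span}\{u_1,\dots,u_{j-1}\}.
\]
So \eqref{eq:aux} is invariant under the reflection through the subspace $Z_j+\R z_0$, and $z_\nu$ lies in this subspace. All points of this subspace are $j$-blind. Hence $\bar g=\bar g_j$ near $z_\nu$. By strong convexity, $z_\nu$ is also the unique minimizer of \eqref{eq:aux} with $\bar g$ in place of $\bar g_j$.

We claim that every point $w=(z,t)$ of $\prox_{\mu g}(w_0)$ has $z=z_\nu$ for some $\nu>0$. In cases (b) and (c), this holds with $\nu=1/\mu$. In case (a), the optimality conditions are
\[
\frac{z_0}\mu\in\partial\bar g(z)+\Big(\frac1\mu-\chi(w)\Big)z,\qquad
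\frac{t_0}\mu=\Big(\frac1\mu-4\chi(w)\Big)t.
\]
Comparing $(z,t)$ with $(z,-t)$ shows that $tt_0\ge0$. If $t\ne0$, it follows that $1/\mu\ge4\chi(w)$. If $t=0$, then $t_0=0$, and the derivative of the proximal objective in the last variable at $(z,s)$ is $(1/\mu-4\chi(z,s))s$. Minimality at $s=0$ and the continuity of $\chi$ again give $1/\mu\ge4\chi(w)$. So $\nu=1/\mu-\chi(w)$ is positive, and the first condition says that $z=z_\nu$.

The same argument applies to $g^{[j]}$. Both proximal sets therefore lie in $\{z_\nu:\nu>0\}\times\R$, where $g=g^{[j]}$. So the two sets coincide and carry the same values. Finally, $g(w_0)=g^{[j]}(w_0)$ because $w_0$ is $j$-blind.
\end{proof}

\begin{theorem}\label{t:lower}
There are absolute constants $c,C>0$ with the following property. Let $L_{11},L_{22},\Delta>0$, $L_{12}\ge0$, $\rho\in[0,+\infty]$, $0<\sigma\le a$ and $0<\varepsilon\le c\sqrt{M\Delta}$. Then there are fixed $f,H,A$ and a random function $g$ such that:
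\begin{enumerate}[(i)]
\item Assumptions~\ref{a:H} and~\ref{a:g} always hold with $(x^0,y^0)=(0,0)$, the function $f$ is real-valued, and $g$ is Lipschitz continuous with constant at most $C\kappa^5\sqrt{M\Delta}/a$;
\item every algorithm that makes fewer than $c\,\kappa\sqrt{L_{22}M}\,\Delta\varepsilon^{-2}$ queries returns an $\varepsilon$-approximate stationary point with probability at most $1/100$.
\end{enumerate}
\end{theorem}
\begin{proof}
Normalize as above. For small $c$, the condition on $\varepsilon$ gives $\Delta\ge7$, and
\[
J\ge\frac{\kappa\sqrt{L_{22}/M}\,\Delta}{14}\ge c\,\kappa\sqrt{L_{22}M}\,\Delta\varepsilon^{-2}.
\]
Take Example~\ref{ex} with $d_0\ge J+200J^2/\delta^2$ and a uniformly random orthonormal family $u_1,\dots,u_J$. Part (i) is Lemma~\ref{l:valid}.

For (ii), we may assume that the algorithm makes exactly $J-1$ queries. Consider the modified run in which the $j$th query is answered using $g^{[j]}$. Let $w_1,\dots,w_{J-1}$ be its query points, let $(x,y)$ be its output, and put $w_J=Ay$. Since $g^{[j]}$ depends only on $u_1,\dots,u_j$, the point $w_j$ is determined by the random seed and $u_1,\dots,u_{j-1}$.

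Given the seed and $u_1,\dots,u_l$, each $u_i$ with $i>l$ is uniform on the unit sphere of the range of $P_l$. So for a vector $b$ determined by these data, the conditional mean of $\langle b,u_i\rangle^2$ is $\|P_lb\|^2/(d_0-l)$. We apply this with $l=j$ and $l=j-1$. By Markov's inequality, each inequality in \eqref{eq:blind} fails for $w_j$ with probability at most $1/((d_0-J)\delta^2)$. There are at most $2J^2$ such inequalities. Hence, with probability at least $99/100$, the point $w_j$ is $j$-blind for every $j\le J$.

On this event, Lemma~\ref{l:hide} and induction on $j$ show that the true run coincides with the modified run. By \eqref{eq:small}, the point $w_J=Ay$ has $\|z\|>3R$ or $|\beta_J|<1$. Lemma~\ref{l:chain} now gives $\cR(x,y)>\varepsilon$.
\end{proof}

\begin{corollary}
There is an absolute constant $c>0$ such that the following holds for $0<\varepsilon\le c\sqrt{L_{22}\Delta}$. Over all problems, in all dimensions, that satisfy Assumptions~\ref{a:H} and~\ref{a:g} with given constants, the number of gradient and proximal evaluations needed to find an $\varepsilon$-approximate stationary point with probability at least $2/3$ is
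\[
\Theta\big((L_{11}+\kappa\sqrt{L_{22}M})\,\Delta\varepsilon^{-2}\big).
\]
The number of gradient evaluations needed is $\Theta((L_{11}+L_{22})\Delta\varepsilon^{-2})$. Algorithm~\ref{algo} attains both bounds simultaneously.
\end{corollary}
\begin{proof}
By \cite[Theorem~2]{CDHS}, a randomized algorithm needs $\Omega(L\Delta\varepsilon^{-2})$ gradients to find, with probability at least $2/3$, a point with gradient norm at most $\varepsilon$ for every function with $L$-Lipschitz gradient and initial gap at most $\Delta$. Take $f=0$, $g=0$, and let $H$ depend on $x$ alone or on $y$ alone. Then $\cR=\|\nabla H\|$, so $\Omega((L_{11}+L_{22})\Delta\varepsilon^{-2})$ gradients are necessary. The rest follows from Theorems~\ref{t:upper} and~\ref{t:lower}.
\end{proof}

\begin{remark}
The examples satisfy the assumptions of \cite{LZ}, with a bound on $L_g$ that does not depend on $\varepsilon$. So \eqref{eq:main} is also the complexity of the class considered there whenever $L_g\ge C\kappa^5\sqrt{M\Delta}/a$. The three cases of Example~\ref{ex} correspond to the three terms of $\bar\rho$. In case (c), the objective is convex in each block separately, and the nonconvexity comes entirely from the coupling.
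\end{remark}

\section{Conclusion}

Correcting the bias of the Moreau envelope allows the smoothing level to stay fixed. For problem \eqref{eq:P}, this replaces the $\varepsilon^{-3}$ rate of variable smoothing by the bound \eqref{eq:main}, without Lipschitz continuity or weak convexity of $g$. The bound is optimal in $\varepsilon$, $\Delta$, $\kappa$, $\rho$ and the three block constants simultaneously. We have not determined the optimal number of products with $A$ when $L_{11}$ or $L_{12}$ is much larger than $L_{22}$, or the possible gain from a small Lipschitz constant of $g$. When $\rho a^2>\kappa^2L_{22}$ and only $\mu<1/\rho$ is allowed, we also do not claim that the bound in Remark~\ref{r:after}(ii) is optimal.

\end{document}
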